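# Variance Bounds in Factor Models Can Require Doubly Exponential Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariance restrictions of a factor model fail to identify a factor variance, nonnegativity of the error variances still bounds it. Cox (2020) develops inference that uses such bounds, under conditions that allow them to be learned at the root-$n$ rate. This paper shows that no procedure extends that rate to all factor models. We construct a well-conditioned, nongeneric Gaussian model with $3k+1$ factors in which one bound point identifies a factor variance, yet the best rate for a valid confidence set is $n^{-1/2^{k+1}}$. Rejecting twice the true value requires a sample size doubly exponential in $k$. We also give upper bounds for Gaussian models with one normalizing measure per factor and a factor covariance matrix bounded away from singularity. At any nonsingular covariance matrix in such a model, the best rate is $n^{-1/(2N)}$ for some $N\ge1$. If the $m$ factors are uncorrelated, then $N=1$. If they are correlated only in pairs, the worst case is $N=2^{\Theta(m)}$. In all cases, $N\le(m+1)^{O(m)}$. Finally, every polynomial minimum distance model whose parameter space is compact and defined by polynomial bounds is an affine slice of a factor model.

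## 1 Introduction

Bounds on the parameters can supply information that the moment conditions lack. Cox (2020) develops this idea for minimum distance models, with factor models as the main application. With one factor and two relevant measures, nonnegativity of the error variances confines the factor variance to an interval. The endpoints are smooth functions of the covariance matrix, so a test can have power against values that exceed them by order $n^{-1/2}$.

That theory requires the set allowed by the bounds to be Lipschitz in the identified parameters (Assumption 4(b) in Cox, 2020). It is applied to models with one or two factors. This paper asks how far its conclusions extend to more factors, allowing any reparameterization and any test.

**Contribution (1) Lower Bounds.** We construct a Gaussian model with $3k+1$ factors and $5k+2$ measures. The covariance restrictions leave one degree of freedom, the variance of the first factor. Nonnegativity of one error variance fixes that variance at 1. Nevertheless, a level-$\alpha$ test of the value 2 has power at most
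$$\alpha+4\sqrt n\,3^{-2^k}.$$
The eigenvalues of the covariance matrix lie in a positive interval that does not depend on $k$. With 13 factors, a 5% test needs more than $10^{13}$ observations to reach power one half. A second construction has the same doubly exponential behavior when the identified set is a nondegenerate interval and all true error variances are bounded away from zero.

**Contribution (2) Optimal Rates.** We bound how slow the rate can be in Gaussian models whose factor covariance matrix is bounded away from singularity. Under the normalization in Cox (2020), the answer depends on the correlations among the factors. Uncorrelated factors always permit the root-$n$ rate. If factors are correlated only in pairs, the worst rate is $n^{-2^{-\Theta(m)}}$, so our construction is optimal in that class up to the constant multiplying $m$. For unrestricted correlations, the upper bound has $m\log m$ in place of $m$, and we do not close this gap. The upper bounds on the exponent do not depend on the number of measures.

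**Contribution (3) Identified Sets.** Consider a minimum distance model with a polynomial link function and a compact parameter space defined by polynomial bounds. We show that its identified sets are reproduced exactly by a factor model along an affine family of covariance matrices. A theory of identification with bounds for all factor models must therefore handle the identified sets of all such models.

**Related Literature.** The closest work is Cox (2020), together with the one- and two-factor reparameterizations in Cox (2022). Cox (2020) observes that bounds remove the need for the unbounded confidence sets of Dufour (1997). We show that valid confidence sets may still have to be almost as long as the trivial interval. Chernozhukov, Hong and Tamer (2007) derive rates for set estimation from a polynomial minorant condition, and Kaido, Molinari and Stoye (2022) relate such conditions to constraint qualifications. We study which exponents factor models produce.

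Slow rates under higher-order identification go back to Sargan (1983) and Rotnitzky et al. (2000). In strongly identifiable finite mixtures, the reciprocal of the rate exponent grows linearly with the number of components (Heinrich and Kahn, 2018). Drton (2009) and Drton et al. (2025) study likelihood ratios and learning coefficients at singularities of factor models. Zhu (2019) gives lower bounds for large panels with weak factors. We know of no earlier lower bound for factor analysis whose rate exponent deteriorates with the number of factors.

Tunçel, Vavasis and Zhou (2022) show that minimum-rank factor analysis is NP-hard. They also show that its variant without nonnegativity is complete for the existential theory of the reals. Their results concern computation. We borrow their device of freeing an off-diagonal entry through a Schur complement.

Several other ingredients are known. Repeated squaring is the standard source of poor error bounds (Kollár, 1999; Sturm, 2000). Encoding arithmetic by sums and reciprocals follows Abrahamsen, Adamaszek and Miltzow (2018), and universality theorems of this type originate with Mnëv (1988). Bounding exponents by quantifier elimination follows Solernó (1991). What is new is the realization of these mechanisms by variance bounds in a factor model, at a constant cost in factors per step, and the resulting limits on inference.

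**Outline.** Section 2 defines the model. Section 3 states the lower bounds, Section 4 the optimal rates, and Section 5 the result on identified sets. Section 6 concludes. The appendices contain the proofs.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $e_j$ is a standard basis vector. We write $\vec d(A,B)=\sup_{a\in A}\operatorname{dist}(a,B)$, with value zero if $A$ is empty. The value of a constant $C$ may change between appearances.

## 2 A Class of Factor Models

The data are $n$ independent draws from $N(0,\Omega(\theta))$ on $\mathbb R^p$, where
$$\Omega(\theta)=\Lambda\Sigma\Lambda'+\Phi,\qquad \theta=(\Lambda,\Sigma,\Phi).\tag{2.1}$$
There are $m$ factors. As in Cox (2020, 2022), the first $m$ rows of $\Lambda$ form the identity matrix, so each factor has a normalizing measure. The matrix $\Phi=\operatorname{diag}(\phi_1,\dots,\phi_p)$ is nonnegative, and $\Sigma\succeq\eta I$ for a fixed $\eta>0$. Let $\Theta$ denote this parameter space.

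Let $\beta=\operatorname{diag}(\Sigma)$. The parameter of interest is $\beta_1$, and its identified set is
$$I(\Omega)=\{\beta_1:\theta\in\Theta,\ \Omega(\theta)=\Omega\}.$$

Fix a symmetric matrix $\Omega$. Let $\Sigma(\beta)$ be its leading $m\times m$ block with the diagonal replaced by $\beta$. For $j>m$, let $\gamma_j=(\Omega_{1j},\dots,\Omega_{mj})'$, which we call the *vector* of measure $j$.

If $\Omega(\theta)=\Omega$, then $\Sigma=\Sigma(\beta)$, and row $j>m$ of $\Lambda$ is $\gamma_j'\Sigma(\beta)^{-1}$. The solutions $\theta\in\Theta$ therefore correspond one-to-one to the vectors $\beta$ that satisfy $\Sigma(\beta)\succeq\eta I$, the *covariance restrictions*
$$\gamma_i'\Sigma(\beta)^{-1}\gamma_j=\Omega_{ij}\qquad(m<i<j\le p),\tag{2.2}$$
and the *bounds*
$$\beta_l\le\Omega_{ll}\quad(l\le m),\qquad \gamma_j'\Sigma(\beta)^{-1}\gamma_j\le\Omega_{jj}\quad(j>m).\tag{2.3}$$
The slack in each bound is the corresponding error variance.

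Suppose $\Omega_*$ is positive definite and $I(\Omega_*)$ is nonempty. Define
$$\rho(t)=\sup\{\operatorname{dist}(\beta_1,I(\Omega_*)):\theta\in\Theta,\ \|\Omega(\theta)-\Omega_*\|\le t\}.$$
The next lemma is a standard modulus of continuity argument, in the spirit of Donoho and Liu (1991).

**Lemma 1.** *Fix such an $\Omega_*$ and $\alpha\in(0,1)$.*

*(a) There is a rational $N\ge1$ such that $\rho(t)\asymp t^{1/N}$ as $t\downarrow0$.*

*(b) Some confidence set $CS_n$ covers $\beta_1$ with probability at least $1-\alpha$ for every $\theta$ and $n$, and satisfies $\vec d(CS_n,I(\Omega_*))=O_p(n^{-1/(2N)})$ under $\Omega_*$.*

*(c) For each $\epsilon>0$ there is $c>0$ such that every confidence set with $\liminf_n\inf_{\theta\in\Theta}P_\theta(\beta_1\in CS_n)\ge1-\alpha$ satisfies*
$$\liminf_{n\to\infty}P_{\Omega_*}\Big(\vec d(CS_n,I(\Omega_*))\ge cn^{-1/(2N)}\Big)\ge1-\alpha-\epsilon.$$

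We call $N$ the *order* of $\Omega_*$.

**Remark: 2.1.** Assumptions 1, 4 and 5 in Cox (2020) force order one. In that framework the identified parameters are part of the reduced form. If the reduced form moves by $t$, Assumption 4(b) keeps the other parameters within $O(t)$ of the original cross-section of the parameter space. In the weak and semi-strong cases, that cross-section is the identified set. In the strong case, injectivity and the full-rank Jacobian give the same linear bound. Smooth changes of coordinates preserve the order. Thus, when $N>1$, no smooth reparameterization satisfies those assumptions. ∎

## 3 Lower Bounds

### 3.1 Point Identification by a Bound

Fix $k\ge1$, $M\ge2$, $m=3k+1$ and $p\ge5k+2$. We define a matrix $\Omega_0$ in three steps. Entries that are not specified are zero.

*Step 1: Factors.* Divide the first $3k$ factors into $k$ consecutive stages of three. Within each stage, the first two normalizing measures have covariance 1.

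*Step 2: Vectors.* Let
$$\mathbf a=(0,1,1)',\qquad\mathbf b=(2,1,-1)',\qquad\mathbf c=(1,2,-2)'.$$
Write $\mathbf a_i,\mathbf b_i,\mathbf c_i\in\mathbb R^m$ for their copies in the coordinates of stage $i$. Assign to $2k+1$ of the remaining measures the vectors
$$g_0=\mathbf a_1,\qquad g_i=\mathbf b_i+2\mathbf a_{i+1},\quad h_i=\mathbf c_i-2\mathbf a_{i+1}\quad(1\le i<k),$$
$$g_k=\mathbf b_k+2e_m,\qquad h_k=\mathbf c_k+4e_m.$$
We refer to these measures by their vectors.

*Step 3: Covariances and variances.* With $i$ ranging over $1\le i<k$, assign the following covariances.

| Pairs | Covariances |
|---|---|
| $(g_0,g_1)$, $(g_0,h_1)$ | $-2$, $-1$ |
| $(g_i,g_{i+1})$, $(g_i,h_{i+1})$ | $-4$, $-2$ |
| $(h_i,g_{i+1})$, $(h_i,h_{i+1})$ | $4$, $2$ |
| $(g_i,h_i)$ | $-5$ |
| $(g_k,h_k)$ | $8M+3$ |

Measure 1 has variance $M$, measure $m$ has variance $1/M$, and every other measure has variance $27M$.

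**Theorem 1.** *Suppose $0<\eta\le1/(3M)$.*

*(a) The eigenvalues of $\Omega_0$ lie in $[1/(5M),50M]$. Exactly one $\theta\in\Theta$ satisfies $\Omega(\theta)=\Omega_0$, and it has $\beta_1=1$.*

*(b) For every $u\in[1/M,M]$ with $u\ne1$, some $\beta$ with $\beta_1=u$ satisfies $\Sigma(\beta)\succeq\eta I$, all of (2.2), and every bound in (2.3) except $\beta_m\le1/M$.*

*(c) Fix such a $u$ and any $n$. If a test rejects with probability at most $\alpha$ at every $\theta\in\Theta$ with $\beta_1=u$, then*
$$P_{\Omega_0}(\text{reject})\le\alpha+4\sqrt n\left|\frac{u-1}{u+1}\right|^{2^k}.\tag{3.1}$$

*(d) The order of $\Omega_0$ is $2^k$.*

**Remarks: 3.1.** The covariance restrictions make the first variance in each stage equal to $H(u)=(u+1/u)/2$, where $u$ is the first variance in the preceding stage. This is Newton's iteration for the square root of 1. The last bound requires the $k$th iterate to be at most 1, which happens only if the iteration starts at 1. Because Newton's iteration converges quadratically, other starting values violate the bound by a doubly exponentially small amount.

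**3.2.** The table gives the optimal rate. It also gives the lower bound from (3.1) on the sample size at which a 5% test rejects $\beta_1=2$ with probability one half.

| Factors | Measures | Optimal rate | Sample size exceeds |
|---|---|---|---|
| 10 | 17 | $n^{-1/16}$ | $5\times10^{5}$ |
| 13 | 22 | $n^{-1/32}$ | $2\times10^{13}$ |
| 16 | 27 | $n^{-1/64}$ | $4\times10^{28}$ |

**3.3.** Integrating (3.1) over $u$ shows that a confidence set with coverage $1-\alpha$ has expected length under $\Omega_0$ of at least
$$\Big(M-\frac1M\Big)\left[1-\alpha-4\sqrt n\Big(\frac{M-1}{M+1}\Big)^{2^k}\right].$$
The variance of the first measure alone gives the interval $(0,M]$. For large $M$, valid inference therefore gains little on this trivial interval until $n$ is doubly exponential in $k$.

**3.4.** The matrix $\Omega_0$ is not generic. When $p\ge2m+1$, generic parameter values are identified without bounds (Anderson and Rubin, 1956). As in weak identification theory, the exceptional point matters because nearby points behave like it. By (A.1) below, moving the true covariance matrix a distance $t$ from $\Omega_0$ adds at most $C\sqrt n\,t$ to (3.1), where $C$ depends only on $M$.

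**3.5.** Point identification does not rely on $\eta$ or on the normalization. Suppose $\Omega_0-\Phi$ is positive semidefinite. If its leading $m\times m$ block were singular, that block would have a null vector supported on one correlated pair or on one single factor. Positive semidefiniteness would make this null vector orthogonal to every $g_i$ and $h_i$, which is impossible. Hence every decomposition of rank at most $m$ has the form (2.1) with $\Sigma\succ0$. The uniqueness proof needs only this and the bounds. ∎

### 3.2 True Values Away from the Boundary

In Theorem 1, one true error variance is zero. The next theorem removes this feature.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $k\ge1$ and $0<\eta\le1/C$, some factor model with $m\le p\le Ck$ has a parameter value $\theta_*$ with the following properties.*

*(a) Every error variance is at least $2/3$, and the eigenvalues of $\Omega_*=\Omega(\theta_*)$ lie in $[2/3,C]$.*

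*(b) $I(\Omega_*)$ is an interval that contains $[1/3,1]$ and has right endpoint 1. Each $u\in(1,2]$ is compatible with (2.2) and with all but one of the bounds.*

*(c) For $u\in(1,2]$ and every $n$, any level-$\alpha$ test of $\beta_1=u$ satisfies*
$$P_{\Omega_*}(\text{reject})\le\alpha+\sqrt n\left(\frac{u-1}{\sqrt2}\right)^{3^k}.$$

## 4 Optimal Rates

Join two factors if their covariance is nonzero, and let $s$ be the size of the largest connected group. The factor covariances are entries of $\Omega_*$, so $s$ is identified. The researcher is not assumed to know $s$ or to impose it.

**Theorem 3.** *Fix $\eta>0$. Suppose $\Omega_*$ is positive definite and $I(\Omega_*)$ is nonempty, and let $N$ be its order.*

*(a) If $s=1$, then $N=1$.*

*(b) In general, $N\le(s+1)^{Cm}$ for an absolute constant $C$.*

*(c) For every $m$, there are $p$ and $\Omega_*$ with $s\le2$ and $N\ge2^{\lfloor(m-1)/3\rfloor}$.*

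**Remarks: 4.1.** Among models with $s$ at most a fixed number greater than one, the worst order is $2^{\Theta(m)}$. With no restriction on $s$, it lies between $2^{\lfloor(m-1)/3\rfloor}$ and $(m+1)^{Cm}$.

**4.2.** Part (a) covers every one-factor model and puts no rank condition on the unrestricted loadings. With several factors, $s=1$ is a substantive restriction because the normalization has already fixed the rotation.

**4.3.** The theorem bounds exponents. The constants multiplying the rates can depend on $\Omega_*$, $p$ and $\eta$. ∎

## 5 Identified Sets

Consider a minimum distance model with a polynomial link function $\delta(\cdot):\mathbb R^d\to\mathbb R^{d_\delta}$ and a vector $\ell(\cdot)$ of polynomial bounds. Suppose that
$$\Theta_0=\{\vartheta\in(0,\infty)^d:\ell(\vartheta)\le0\}$$
is nonempty and compact. Any compact parameter space can be translated into the positive orthant.

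**Theorem 4.** *There are $m$, $p$, $\eta_0>0$ and an injective affine map $\delta\mapsto\Omega_\delta$ with the following property. For every $\delta\in\mathbb R^{d_\delta}$ and $0<\eta\le\eta_0$, the map $\theta\mapsto(\beta_1,\dots,\beta_d)$ is a bijection*
$$\{\theta\in\Theta:\Omega(\theta)=\Omega_\delta\}\longrightarrow\{\vartheta\in\Theta_0:\delta(\vartheta)=\delta\}.$$
*Whenever these sets are nonempty, $\Omega_\delta$ is positive definite and $s\le2$.*

**Remark: 5.1.** Every nonempty compact semialgebraic set $S\subset(0,\infty)^d$ is the identified set for $d$ factor variances in some factor model. To see this, write $S=\bigcup_i\bigcap_j\{f_{ij}\ge0\}$ for finitely many polynomials (Bochnak, Coste and Roy, 1998, Theorem 2.7.2). Apply Theorem 4 at $\delta=0$ to the link function
$$\prod_i\sum_j\big(f_{ij}(x)+1-y_{ij}\big)^2.$$
Here $x$ ranges over a compact positive box containing $S$, and $y_{ij}\in[1,L]$ for a large $L$. ∎

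## 6 Conclusion

Variance bounds in factor models can be learned at the root-$n$ rate when the normalized factors are uncorrelated and their variances are bounded away from zero. Correlation within pairs is enough to make the worst rate exponent exponentially small in the number of factors. An extension of the results in Cox (2020) to many factors must therefore exclude some well-conditioned covariance matrices or accept these rates. It remains open whether unrestricted correlations can produce an order larger than $2^{O(m)}$.

## Appendix A: Preliminary Results

### A.1 Two Inequalities

Let $\Omega$ and $\Omega_*$ be positive definite, and let $\kappa_j$ be the eigenvalues of $\Omega_*^{-1}(\Omega-\Omega_*)$. The Kullback–Leibler divergence between the two Gaussian samples is $\frac n2\sum_j(\kappa_j-\log(1+\kappa_j))$. Each summand is at most $\kappa_j^2$ if $\kappa_j\ge-1/2$, and at most $\kappa_j^2/2$ if $\kappa_j\ge0$. By Pinsker's inequality, the total variation distance satisfies
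$$TV\le\frac{\sqrt n\,\|\Omega-\Omega_*\|}{2\lambda_{\min}(\Omega_*)}\qquad\text{if }\|\Omega-\Omega_*\|\le\lambda_{\min}(\Omega_*)/2,\tag{A.1}$$
$$TV\le\sqrt{n/8}\;t\,(\Omega_*^{-1})_{jj}\qquad\text{if }\Omega=\Omega_*+te_je_j',\ t\ge0.\tag{A.2}$$

### A.2 Approximate Solutions

Form $\Sigma(\beta)$ and $\gamma_j$ from $\Omega_*$. Let $A(\epsilon)$ be the set of $\beta$ with $\Sigma(\beta)\succeq\eta I$ that violate each relation in (2.2) and (2.3) by at most $\epsilon$. Put
$$r(\epsilon)=\max\{\operatorname{dist}(\beta_1,I(\Omega_*)):\beta\in A(\epsilon)\}.$$
The sets $A(\epsilon)$ are compact and decrease to $A(0)$ as $\epsilon\downarrow0$. Hence $r(\epsilon)\to0$.

Suppose $\theta\in\Theta$ and $\|\Omega(\theta)-\Omega_*\|\le t\le1$. Let $\Sigma$ be the factor covariance matrix of $\theta$, and let $\tilde\beta=\operatorname{diag}(\Sigma)+t\mathbf 1$. Then
$$\eta I\preceq\Sigma\preceq\Sigma(\tilde\beta)\preceq\Sigma+2tI.$$
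The inverses of $\Sigma$ and $\Sigma(\tilde\beta)$ differ by at most $2t/\eta^2$ in operator norm. Since $\theta$ satisfies (2.2) and (2.3) for $\Omega(\theta)$, we have $\tilde\beta\in A(Ct)$, where $C$ depends on $\Omega_*$ and $\eta$. Therefore
$$\rho(t)\le t+r(Ct).\tag{A.3}$$

### A.3 Proof of Lemma 1

(a) The function $\rho$ is semialgebraic by the Tarski–Seidenberg theorem, and it tends to zero by (A.3). Take a solution $\theta$ with $\beta_1=\max I(\Omega_*)$. Increase $\Sigma_{11}$ by $x$ and hold the other parameters fixed. This moves $\Omega$ by $x\|\Lambda e_1\|^2$, so $\rho(t)\ge ct$ for some $c>0$. The leading term in the Puiseux expansion of $\rho$ thus has a rational exponent in $(0,1]$.

(b) Let $\widehat\Omega$ be the sample second moment matrix, and define
$$CS_n=\Big\{\beta_1:\theta\in\Theta,\ \sqrt n\,\|\widehat\Omega-\Omega(\theta)\|\le\sqrt{2/\alpha}\,\operatorname{tr}\Omega(\theta)\Big\}.$$
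Since $nE\|\widehat\Omega-\Omega\|^2=(\operatorname{tr}\Omega)^2+\|\Omega\|^2\le2(\operatorname{tr}\Omega)^2$, coverage follows from Markov's inequality. We also have
$$\operatorname{tr}\Omega(\theta)\le\operatorname{tr}\widehat\Omega+\sqrt p\,\|\widehat\Omega-\Omega(\theta)\|.$$
The accepted matrices are therefore uniformly within $O_p(n^{-1/2})$ of $\Omega_*$. Now apply (a).

(c) By (A.1), we can choose $c_0>0$ so that $\|\Omega-\Omega_*\|\le c_0/\sqrt n$ implies $TV\le\epsilon$. Choose $\theta_n$ with $\Omega(\theta_n)$ in this ball and with $\beta_1$ at distance at least $\rho(c_0/\sqrt n)/2$ from $I(\Omega_*)$. Under $\Omega_*$, the confidence set contains this value with probability at least $1-\alpha-\epsilon-o(1)$. ∎

## Appendix B: Proof of Theorem 1

**Solving the covariance restrictions.** Let $(u_i,w_i,y_i)$ be the factor variances in stage $i$, so $u_1=\beta_1$. The corresponding block of $\Sigma(\beta)^{-1}$ is
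$$K_i=\begin{pmatrix}P_i&-R_i&0\\-R_i&Q_i&0\\0&0&x_i\end{pmatrix},$$
where
$$R_i=\frac1{u_iw_i-1},\qquad P_i=\frac{1+R_i}{u_i},\qquad Q_i=u_iR_i,\qquad x_i=\frac1{y_i}.$$
Direct multiplication gives
$$\begin{aligned}\mathbf a'K_i\mathbf b&=Q_i-x_i-2R_i,&\mathbf a'K_i\mathbf a&=Q_i+x_i,\\ \mathbf a'K_i\mathbf c&=2(Q_i-x_i)-R_i,&\mathbf b'K_i\mathbf c&=2P_i+2Q_i+2x_i-5R_i.\end{aligned}\tag{B.1}$$

A pair of measures that is absent from the covariance table shares no block, so its restriction holds automatically. The first three rows of the table say exactly that $\mathbf a'K_i\mathbf b=-2$ and $\mathbf a'K_i\mathbf c=-1$ for every stage $i$. By (B.1), these equations are equivalent to $R_i=1$ and $x_i=Q_i$, that is,
$$w_i=2/u_i,\qquad y_i=1/u_i.\tag{B.2}$$

Under (B.2), $\mathbf a'K_i\mathbf a=2u_i$ and $\mathbf b'K_i\mathbf c=8H(u_i)-5$. The last two rows of the table become
$$u_{i+1}=H(u_i)\quad(i<k),\qquad 1/\beta_m=M+1-U,\quad\text{where }U=H(u_k).\tag{B.3}$$
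Thus (2.2) is equivalent to (B.2) and (B.3).

Let $z(u)=(u-1)/(u+1)$. Then $z(H(u))=z(u)^2$, so
$$\zeta:=z(U)=z(u_1)^{2^k}.\tag{B.4}$$
The bound $\beta_m\le1/M$ is equivalent to $U\le1$, and hence to $u_1=1$.

**The remaining constraints.** Take $u_1=u\in[1/M,M]$, and define $\beta$ by (B.2) and (B.3). The map $H$ sends $[1/M,M]$ into $[1,M]$, so $1\le1/\beta_m\le M$. Each $2\times2$ block of $\Sigma(\beta)$ has determinant 1 and trace at most $3M$. Each $1\times1$ block is at least $1/M$. Hence $\Sigma(\beta)\succeq I/(3M)$.

All factor variances are at most $2M$, and $\beta_1\le M$. Moreover,
$$\mathbf b'K_i\mathbf b=8/u_i+2u_i-4,\qquad\mathbf c'K_i\mathbf c=2/u_i+8u_i-4,$$
and both are at most $10M$. It follows that $\gamma_j'\Sigma(\beta)^{-1}\gamma_j\le26M$ for every $j>m$. The implied error variances therefore satisfy $\phi_1=M-u\ge0$, $\phi_j\ge M$ for $j\notin\{1,m\}$, and $\phi_m=-t(u)$, where
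$$t(u)=\beta_m-\frac1M=\frac{U-1}{M(M+1-U)}.$$
This proves (b), as well as existence and uniqueness in (a).

**Eigenvalues.** At $u=1$, factor $m$ has variance $1/M$. Its nonzero loadings are $1$, $2M$ and $4M$, on measure $m$, $g_k$ and $h_k$. Index the last two measures by $g$ and $h$. Their error variances are $\phi_g=23M-6\ge20M$ and $\phi_h=11M-6\ge8M$. For any $v\in\mathbb R^p$,
$$v'\Omega_0v\ge\frac{(v_m+2Mv_g+4Mv_h)^2}{M}+\sum_{j\ne m}\phi_jv_j^2.$$
The Cauchy–Schwarz inequality gives
$$v_m^2\le\Big(M+\frac{4M^2}{\phi_g}+\frac{16M^2}{\phi_h}\Big)v'\Omega_0v\le4M\,v'\Omega_0v.$$
Thus $(\Omega_0^{-1})_{mm}\le4M$. Since $\phi_j\ge1$ for $j\ne m$, we also have $\|v\|^2\le(4M+1)v'\Omega_0v$. Every absolute row sum of $\Omega_0$ is at most $35M+27\le50M$. This completes (a).

**Power.** In the solution with $\beta_1=u$, replace $\phi_m=-t(u)$ by zero. The resulting parameter value belongs to $\Theta$ and satisfies the null hypothesis. Its covariance matrix is
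$$\Omega_0+t(u)e_me_m'.$$
If $\zeta>1/4$, then (3.1) is trivial. Otherwise $U-1=2\zeta/(1-\zeta)\le8\zeta/3$ and $M+1-U\ge4/3$, so $Mt(u)\le2\zeta$. By (A.2),
$$TV\le8\zeta\sqrt{n/8}\le4\sqrt n\,\zeta.$$
This proves (c).

**Order.** The same parameter values show that $\rho(t)\ge ct^{1/2^k}$ for small $t$ and some $c>0$.

Conversely, let $\beta\in A(\epsilon)$ with $\epsilon\le1$. The factor variances are bounded above and away from zero. By (B.1), $R_i=1+O(\epsilon)$ and $x_i=Q_i+O(\epsilon)$. The last two rows of the covariance table and the bound on $\beta_m$ then give
$$u_{i+1}=H(u_i)+O(\epsilon),\qquad H(u_k)\le1+O(\epsilon).$$
The map $H$ is Lipschitz on compact subsets of $(0,\infty)$, so its $k$th iterate at $u_1$ is at most $1+O(\epsilon)$. The identity $z\circ H=z^2$ gives $|u_1-1|=O(\epsilon^{1/2^k})$. Together with (A.3), this proves (d). ∎

## Appendix C: Proof of Theorem 3

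(a) If $s=1$, then $\Sigma(\beta)$ is diagonal. Put $x_l=1/\beta_l$. In these coordinates $A(0)$ is a nonempty polytope. Indeed, the restrictions (2.2) and the bounds for $j>m$ are linear, and the other constraints read $1/\Omega_{*,ll}\le x_l\le1/\eta$.

A point of $A(\epsilon)$ violates this linear system by $O(\epsilon)$. By Hoffman (1952), the distance to the solution set of a feasible linear system is at most a constant times the largest violation. The coordinates $x_l$ are bounded away from zero, so $r(\epsilon)=O(\epsilon)$. Now apply (A.3) and Lemma 1(a).

(b) We use the following case of Theorem 14.16 in Basu, Pollack and Roy (2006). Suppose a subset of $\mathbb R^2$ is defined by $q$ existentially quantified variables and sign conditions on real polynomials of degree at most $D_0\ge2$. Then it has a quantifier-free description by finitely many polynomials of degree at most $D_0^{Cq}$. The constant $C$ is absolute. In particular, it does not depend on the number of polynomials.

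For each group $B$ of correlated factors, introduce a variable $\xi_B$ satisfying $\xi_B\det\Sigma_B(\beta)=1$. The inverse of that block is $\xi_B\operatorname{adj}\Sigma_B(\beta)$. The condition $\Sigma_B(\beta)\succeq\eta I$ says that all principal minors of $\Sigma_B(\beta)-\eta I$ are nonnegative. Hence the set
$$E=\{(\epsilon,\beta_1):\epsilon\ge0,\ \beta\in A(\epsilon)\}$$
is defined by at most $2m$ quantified variables and polynomials of degree at most $s+1$. It therefore has a quantifier-free description by nonzero polynomials of degree at most $D=(s+1)^{Cm}$.

The set $I(\Omega_*)$ is a finite union of compact intervals, some of which may be points. Take $\epsilon>0$ so small that $r(\epsilon)$ is less than half of every gap between them, and suppose $r(\epsilon)>0$. Write a maximizing value of $\beta_1$ as $v+x$, where $v$ is the nearest endpoint of $I(\Omega_*)$ and $|x|=r(\epsilon)$.

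Moving slightly farther from $v$ increases the distance to $I(\Omega_*)$. Thus $(\epsilon,v+x)$ is not interior to $E$, and one of the describing polynomials, $P$, vanishes there. Factor it as
$$P(\epsilon,v+x)=\epsilon^j\widetilde P(\epsilon,x),\qquad\widetilde P(0,\cdot)\not\equiv0.$$
Then $\widetilde P(\epsilon,x)=0$. For small $\epsilon$ and $|x|$, and some $c>0$,
$$c|x|^D\le|\widetilde P(0,x)|=|\widetilde P(0,x)-\widetilde P(\epsilon,x)|\le C\epsilon.$$
There are finitely many pairs $(P,v)$, so $r(\epsilon)=O(\epsilon^{1/D})$. By (A.3), $N\le D$.

(c) For $m\le3$ the claim follows from $N\ge1$. Otherwise use Theorem 1 with $k=\lfloor(m-1)/3\rfloor$. Add at most two factors, each with its own normalizing measure that is uncorrelated with all other measures. Their variances do not enter the other constraints. Multiplying the covariance matrix by a constant accommodates any $\eta>0$. ∎

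## Appendix D: Proofs of Theorems 2 and 4

Fix real coefficients $a_{jl}$ and $b_{jl}$ for $j\le J$ and $l\le q$. For $c\in\mathbb R^J$ and $\omega\in\mathbb R^q$, let $S(c,\omega)$ be the set of $u\in(0,\infty)^q$ satisfying
$$\sum_l\Big(a_{jl}u_l+\frac{b_{jl}}{u_l}\Big)=c_j\quad(j\le J),\qquad u_l\le\omega_l\quad(l\le q).\tag{D.1}$$

**Lemma 2.** *Fix $L>1$. There are $m$, $p$, $\eta_0>0$ and an injective affine map $(c,\omega)\mapsto\Omega(c,\omega)$, in which $\omega_l$ appears only as the $l$th diagonal entry, with the following properties.*

*(a) Suppose $0<\eta\le\eta_0$ and $S(c,\omega)\subset[1/L,L]^q$. Then $\theta\mapsto(\beta_1,\dots,\beta_q)$ is a bijection from the solutions $\theta\in\Theta$ of $\Omega(\theta)=\Omega(c,\omega)$ onto $S(c,\omega)$. Each solution has $s\le2$, $\phi_l=\omega_l-u_l$ for $l\le q$, and $\phi_l\ge1$ for $l>q$.*

*(b) Suppose each equation involves at most four unknowns, each unknown occurs in at most four equations, and all coefficients and all entries of $c$ and $\omega$ are at most $L$ in absolute value. Then $p=O(q+J)$. Also, $1/\eta_0$ and the operator norm of $\Omega(c,\omega)$ are bounded by a constant that depends only on $L$.*

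*Proof.* For each $l\le q$, create factors $l$ and $q+l$ with covariance 1. Denote their variances by $u_l$ and $w_l$, and call them block $l$. Different blocks are uncorrelated. Give normalizing measure $l$ variance $\omega_l$. Let $K$ be the inverse covariance matrix of these $2q$ factors.

Create two types of *designated pairs* of measures.

1. For each $l$, use the vectors $e_l$ and $e_{q+l}$, with covariance $-1$. The restriction (2.2) for this pair says $u_lw_l=2$. Block $l$ of $K$ is then $\begin{pmatrix}2/u_l&-1\\-1&u_l\end{pmatrix}$.

2. For each $j$, use the vectors $\sum_l(e_l+e_{q+l})$ and $\sum_l(\tfrac12b_{jl}e_l+a_{jl}e_{q+l})$, summing over the unknowns in equation $j$. Give the pair covariance $c_j-\sum_l(a_{jl}+\tfrac12b_{jl})$. Given the restrictions of the first type, its restriction is equation $j$ of (D.1).

Now consider any other pair of these measures, with vectors $\gamma$ and $\tilde\gamma$. If the two vectors share no block, give the pair covariance zero. Otherwise add an auxiliary factor that is uncorrelated with all other factors. Put 1 in its coordinate of these two vectors and 0 in that coordinate of every other vector. This changes no restriction in (2.2) except the one for this pair.

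Give each such pair covariance $B$. Choose $B\ge1$ so that $B\ge1+|\gamma'K\tilde\gamma|$ for all these pairs whenever $u\in[1/L,L]^q$ and $w_l=2/u_l$, where $\gamma$ and $\tilde\gamma$ are the original vectors. The restriction for the pair then sets the auxiliary variance to
$$\frac1{B-\gamma'K\tilde\gamma}\in\Big[\frac1{2B},1\Big].$$

Each $u\in[1/L,L]^q$ now determines a full vector $\beta$. It satisfies $\Sigma(\beta)\succeq\eta_0I$ for $\eta_0=\min\{1/(3L),1/(2B)\}$. Set the variance of each measure after the first $q$ equal to one plus the maximum, over this box, of the left side of its bound in (2.3).

Every solution $\theta$ satisfies the designated restrictions and the first $q$ bounds, so it gives a point of $S(c,\omega)$. Conversely, each point of $S(c,\omega)$ has exactly one extension satisfying (2.2), and this extension satisfies all the bounds. The map $\Omega(c,\omega)$ is affine and injective by construction. This proves (a).

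Under the conditions of (b), each block meets at most ten vectors and each vector meets at most four blocks. There are thus at most $45q$ auxiliary factors. Each row of $\Omega(c,\omega)$ has a bounded number of nonzero entries. These entries and $B$ can be bounded in terms of $L$ alone. This proves (b). ∎

**Proof of Theorem 2.** Apply Lemma 2 with $L=8$ to the equations
$$v_i-u_i=1,\qquad u_{i+1}-u_i+\frac1{u_i}-\frac8{v_i}=-3\qquad(i\le k),$$
$$y_i-\frac1{u_i}=0\qquad(i\le k+1),$$
listing $u_1$ first. Bound $u_{k+1}$ by $1+t$, where $t\in[0,1]$, and bound every other unknown by 5. All coordinates of every solution lie in $[1/5,5]$, so both parts of the lemma apply. Let $\Omega_*$ be the matrix for $t=0$.

The equations say that $u_{i+1}=F(u_i)$, where
$$F(u)=1+\frac{(u-1)^3}{u(u+1)},\qquad F'(u)=\frac{(u-1)^2(u^2+4u+1)}{u^2(u+1)^2}.$$
The map $F$ is strictly increasing and fixes both $1/3$ and 1. The bounds confine each iterate to an interval, so the feasible values of $u_1$ form an interval. At $t=0$, this interval contains $[1/3,1]$ and no point above 1.

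Let $\theta_*$ correspond to $u_1=1/3$. Then $u_i=1/3$, $v_i=4/3$ and $y_i=3$ throughout. Every error variance is at least $2/3$, so $\Omega_*\succeq\frac23I$. Lemma 2(b) gives the remaining claims in (a) and the bound on $p$.

For $u\in(1,2]$, we have $0<F(u)-1\le(u-1)^3/2$. Starting from $u_1=u$, all iterates lie in $(1,2]$, and
$$t:=u_{k+1}-1\le\sqrt2\left(\frac{u-1}{\sqrt2}\right)^{3^k}.$$
By Lemma 2(a), some $\theta\in\Theta$ with $\beta_1=u$ has a covariance matrix that differs from $\Omega_*$ only by adding $t$ to one diagonal entry. This completes (b). By (A.2), $TV\le\frac32t\sqrt{n/8}$, which gives (c). ∎

**Proof of Theorem 4.** Start with the positive unknowns $\vartheta_1,\dots,\vartheta_d$. The sum of two unknowns can be introduced by a linear equation. The square $y$ of an unknown $x$ can be introduced by
$$x'=x+1,\qquad\frac1{x''}=\frac1x-\frac1{x'},\qquad y=x''-x.$$
Products follow from $x_1x_2=((x_1+x_2)^2-x_1^2-x_2^2)/2$. These equations have the form (D.1), and every new unknown is a positive continuous function of $\vartheta$.

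In this way, introduce every nonconstant monomial that occurs in $\delta(\cdot)$ or $\ell(\cdot)$. The condition $\delta(\vartheta)=\delta$ becomes a linear system whose right side is $\delta$ plus a constant.

Choose $T>\max_j\max_{\Theta_0}|\ell_j|$. For each $j$, introduce an unknown equal to $T+\ell_j(\vartheta)$ and give it the upper bound $T$. For every $\delta$, the positive solutions now correspond one-to-one to $\{\vartheta\in\Theta_0:\delta(\vartheta)=\delta\}$. Since $\Theta_0$ is compact, they all lie in one box $[1/L,L]^q$. Give the remaining unknowns the upper bound $L$, and apply Lemma 2(a).

Finally, suppose a solution exists and $v'\Omega_\delta v=0$. Since $\phi_j\ge1$ for $j>m$, we have $v_j=0$ for those $j$. Then $\Sigma\succ0$ forces $v=0$. Thus $\Omega_\delta$ is positive definite. ∎
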